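# The Price of Fuzzy Rules: Width Thresholds at Every Depth for Inverted Neural Networks in $L^p(\mathbb R^n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverted artificial neuron thresholds each input before summing. With Heaviside thresholds, networks of these neurons are dense in $L^p(\mathbb R^n)$, and three hidden neurons represent a box in any dimension. We determine the cost of approximating a box when the thresholds are logistic sigmoids or products of $\tanh$. For Lebesgue measure on all of $\mathbb R^n$ and $1\le p<\infty$, such a network with $L$ hidden layers of width below $2^{\lceil n^{1/L}\rceil-1}$ is either zero or not in $L^p$. This holds for arbitrary weights and any number of $\tanh$ factors. A width larger by a factor of $2n$ suffices to approximate any box to any accuracy. The same bounds hold for standard logistic and $\tanh$ networks with one more hidden layer. For inverted networks with one hidden layer and $n\ge2$, we find the exact thresholds: $2^n$ neurons for Heaviside and sigmoid functions, and $2^{n-1}$ for products of $\tanh$.

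## 1 Introduction

Rule-based neural models often come in two versions. The crisp version uses step functions and is easy to read. The fuzzy version uses smooth functions and is easier to train. It is natural to regard the two as interchangeable.

Siciliano, Bucarelli, Tolomei and Silvestri (2021) introduced such a family, the Inverted Artificial Neuron (IAN), within their Newron framework. They proved that two-layer Heaviside IANs are dense in $L^p(\mathbb R^n,\mu)$ for every Radon measure $\mu$, using $2^n$ neurons for each box. For their two fuzzy versions, sigmoid and $\tanh$-prod, they proved density only on the unit cube. They left the effect of depth and width for future work.

How far does the theorem on $\mathbb R^n$ extend to fuzzy rules, and how much of the cost $2^n$ can depth remove? We answer both questions. The theorem extends to Lebesgue measure, but not to all Radon measures. For Lebesgue measure and $L$ hidden layers, the width needed for a box is $2^{n^{1/L}+O(\log n)}$. Below this threshold, no target is approximated better than by the zero function.

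### 1.1 Motivating Example

Consider the rule "every feature is in its normal range", that is, the box $Q=\prod_{i=1}^n[a_i,b_i]$ with $a_i<b_i$. Let $H$ be the Heaviside function. An IAN with two hidden layers computes $\mathbf 1_Q$ with three hidden neurons:

$$
\begin{gathered}
z_1=\sum_i H(x_i-a_i),\qquad z_2=\sum_i H(b_i-x_i),\\
z_3=H(z_1-n+\tfrac12)+H(z_2-n+\tfrac12),\qquad \mathbf 1_Q=H(z_3-\tfrac32).
\end{gathered}\tag{1}
$$

Now replace each step by a steep sigmoid. The output is tiny away from $Q$, but it stays above a positive constant, so its $L^p(\mathbb R^n)$ error is infinite.

One might hope to cancel this tail with a few more neurons. Our lower bound rules this out. For $n=1000$, any fuzzy network with two hidden layers that beats the zero function has at least $2^{31}$ neurons in one of them.

### 1.2 Contributions

- We prove that a nonzero sigmoid or $\tanh$-prod IAN in $L^p(\mathbb R^n)$, $1\le p<\infty$, with hidden widths $N_1,\dots,N_L$ satisfies $\prod_\ell(1+\lfloor\log_2N_\ell\rfloor)\ge n$. A construction matches the resulting width bound within a factor of $2n$. Both results extend to standard logistic and $\tanh$ networks with one more hidden layer.
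- We find the exact threshold for all three two-layer IANs when $n\ge2$. In particular, the $2^n$ neurons per box used by Siciliano et al. are optimal for their Heaviside networks.
- We show that every nonconstant fuzzy IAN has a set of at most $\prod_\ell(1+\lfloor\log_2N_\ell\rfloor)$ features whose influence no setting of the other features can switch off.

## 2 Related Work

Chui, Li and Mhaskar (1994) studied localized approximation and showed that, for Heaviside networks, it is possible with two hidden layers but not with one. The closest result to ours is by Wang and Qu (2022). They proved that standard networks with one hidden layer and common activations express no nonzero integrable function in dimension at least two. They also proved that ReLU networks with two hidden layers are dense in $L^p(\mathbb R^n)$. Van Nuland (2024) showed that nonzero one-hidden-layer networks never vanish at infinity when $n\ge2$, although they uniformly approximate continuous functions that do. Grohs and Trödler (2026) build $\tanh$ networks that are uniformly tiny outside a cube. We know of no earlier superpolynomial lower bound on the size of integrable sigmoid networks with more than one hidden layer.

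Other depth separations, such as those of Eldan and Shamir (2016), Telgarsky (2016) and the ReLU hierarchy of Safran (2026), concern specially built targets. Our lower bound applies to every nonzero target at once. It relies on the infinite measure of $\mathbb R^n$, so it implies no lower bound for threshold circuits and does not meet the barriers of Vardi and Shamir (2020).

Our construction adapts the alternating-sum product gate of Lin, Tegmark and Rolnick (2017) and the tree of such gates in Rolnick and Tegmark (2018). The latter conjectured that $2^{\Theta(n^{1/L})}$ neurons are needed to multiply $n$ numbers to arbitrarily small absolute error on a cube. We obtain this order for different problems and make no claim about their conjecture.

Our lower bound has two ingredients. The first is a non-cancellation lemma, in the spirit of the identifiability theorems of Fefferman (1994) and Vlačić and Bölcskei (2021). We derive the form we need, which allows products of $\tanh$, from a theorem of Ax (1971). The second is a halving argument, of the kind used to find monomials of small support in polynomial identity testing (see, e.g., Agrawal, Saha and Saxena 2013). The main step here is to nest this argument through the layers so that its conclusion survives every setting of the remaining inputs.

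## 3 The Network Structure

### 3.1 Inverted Artificial Neuron (IAN)

An IAN with $L$ hidden layers of widths $N_1,\dots,N_L$ computes

$$
z_{0,i}=x_i,\qquad z_{\ell,j}=\sum_i h_{\ell ji}(z_{\ell-1,i}),\qquad
\psi=\alpha_0+\sum_{j=1}^{N_L}\alpha_jh_j(z_{L,j}).
$$

Each edge has its own processing function $h$, with its own real parameters. The Heaviside, sigmoid and $\tanh$-prod versions use, respectively,

$$
H(w(t-b)),\qquad \sigma(w(t-b)),\qquad
\frac12\Big(1+\prod_{m=1}^{M}\tanh(w_m(t-b_m))\Big),
$$

where $\sigma(t)=1/(1+e^{-t})$. The number $M\ge1$ may vary from edge to edge. We call the last two versions *fuzzy*. Since $\sigma(2t)=(1+\tanh t)/2$, every sigmoid IAN is a $\tanh$-prod IAN.

The *two-layer* networks of Siciliano et al. have $L=1$ and $\alpha_0=0$. Our lower bounds allow $\alpha_0$, and our constructions do not use it.

### 3.2 Smooth Networks

We prove the lower bound for a larger class. Let $\mathcal A$ be the real algebra generated by the constants and the functions $t\mapsto\tanh(wt+b)$. Its members are analytic and have finite limits at $\pm\infty$. It is closed under differentiation and under affine changes of the variable.

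A *smooth network* has any finite number of linear forms $z_{0,i}$ on $\mathbb R^n$ at level $0$. At level $\ell=1,\dots,L+1$ it has $N_\ell$ units

$$
z_{\ell,j}=c_{\ell j}+\sum_i g_{\ell ji}(z_{\ell-1,i}),\qquad c_{\ell j}\in\mathbb R,\quad g_{\ell ji}\in\mathcal A.
$$

Here $N_{L+1}=1$, and the last unit is the output $\psi$. We set

$$
D=\prod_{\ell=1}^L\big(1+\lfloor\log_2N_\ell\rfloor\big).
$$

Every fuzzy IAN is a smooth network. So is every standard logistic or $\tanh$ network with an affine output and $L+1$ hidden layers of widths $N_0,\dots,N_L$: take its pre-activations as units, and move the first biases into the edge functions. In that case $D$ does not depend on $N_0$.

**Note.** Throughout, $1\le p<\infty$. The space $L^p(\mathbb R^n)$ and the norm $\|\cdot\|_p$ refer to Lebesgue measure. Boxes are as in Section 1.1.

## 4 Interpretability

A crisp conjunction can be switched off by any one feature. In (1), if one $x_i$ is out of range, the other features no longer matter. Small fuzzy networks cannot reproduce this behavior exactly.

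**Theorem 4.1.** *For every nonconstant fuzzy IAN there is a set $S$ of at most $D$ features with the following property. Whichever features outside $S$ are fixed, and at whichever real values, the output remains a nonconstant function of the others.*

For width $N$ and fixed depth, $S$ has size polylogarithmic in $N$, independently of $n$. The next result shows that this is close to the best possible.

**Corollary 4.2.** *Let $0<\eta<1$. A fuzzy IAN satisfying*

$$
|\psi(x)-x_1\cdots x_n|\le\eta\,x_1\cdots x_n\qquad\text{for all }x\in[0,1]^n
$$

*has $D\ge n$. Conversely, if the positive integers $k_\ell$ satisfy $k_1\cdots k_L\ge n$, some sigmoid IAN satisfies this inequality with*

$$
N_\ell\le\Big\lceil\frac{n}{k_1\cdots k_\ell}\Big\rceil\,2^{k_\ell},\qquad \ell=1,\dots,L.\tag{2}
$$

## 5 Universality

We now state the main results. All proofs are in the Supplementary Materials.

**Theorem 5.1.** *Let $\psi$ be a smooth network with $D<n$. If $\psi\in L^p(\mathbb R^n)$, or if $\psi$ tends to zero at infinity, then $\psi\equiv0$. Consequently $\|f-\psi\|_p\ge\|f\|_p$ for every $f\in L^p(\mathbb R^n)$.*

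**Theorem 5.2.** *Let $L\ge1$, and let the positive integers $k_\ell$ satisfy $k_1\cdots k_L\ge n$. For every box $Q$ and every $\varepsilon>0$ there is a sigmoid IAN $\psi$ with widths (2) such that $\|\psi-\mathbf 1_Q\|_p<\varepsilon$. The same function is computed by a standard logistic or $\tanh$ network with hidden widths $2n,N_1,\dots,N_L$.*

Linear combinations of indicators of boxes are dense in $L^p(\mathbb R^n)$. Placing networks side by side, we see that the sigmoid IANs belonging to $L^p(\mathbb R^n)$ are dense in it, for every fixed $L\ge1$. The two theorems also locate the width at which approximation starts.

**Corollary 5.3.** *Let $L\ge1$, $k=\lceil n^{1/L}\rceil$ and $0<\varepsilon\le1$. Let $W$ be the least width at which a sigmoid IAN with $L$ hidden layers can achieve $\|\psi-\mathbf 1_{[0,1]^n}\|_p<\varepsilon$. Then*

$$
2^{k-1}\le W\le n\,2^k.
$$

*The same bounds hold for $\tanh$-prod IANs with $L$ hidden layers, and for standard logistic or $\tanh$ networks with $L+1$ hidden layers.*

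In particular, polynomial width requires $(1-o(1))\log n/\log\log n$ hidden layers. Taking $k_\ell=\lceil\log_2n\rceil$ in Theorem 5.2 shows that $(1+o(1))\log n/\log\log n$ layers of width $2n^2$ suffice. Heaviside IANs need only the three neurons in (1).

For two-layer networks the threshold is exact.

**Theorem 5.4.** *Let $n\ge2$. The least number of hidden neurons in a two-layer IAN that is a nonzero element of $L^p(\mathbb R^n)$ is as follows.*

| Heaviside | sigmoid | $\tanh$-prod |
|:-:|:-:|:-:|
| $2^n$ | $2^n$ | $2^{n-1}$ |

*In each case this number suffices to approximate the indicator of any box to any accuracy. In the $\tanh$-prod case, $M\le2$ suffices.*

Thus a second $\tanh$ factor halves the threshold, and further factors do not lower it. Finally, the Heaviside theorem for arbitrary Radon measures has no fuzzy counterpart at any size.

**Proposition 5.5.** *For $d\mu=e^{\|x\|^2}dx$, the only smooth network in $L^p(\mathbb R^n,\mu)$ is zero.*

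### 5.1 Current limitations

Theorem 5.1 needs a measure of infinite mass. On a fixed bounded domain, the steep sigmoid version of (1) converges to $\mathbf 1_Q$ in $L^p$ with three hidden neurons.

The obstruction does persist on large cubes when the parameters are bounded. Fix a fuzzy architecture with $D<n$, including its numbers of factors, and fix a bound on its parameters. For every $f\in L^p(\mathbb R^n)$ and $\eta>0$ there is an $R$ such that every such network has error at least $\|f\|_p-\eta$ in $L^p([-R,R]^n)$. Otherwise, a convergent subsequence of parameters and Fatou's lemma would contradict Theorem 5.1. We have no explicit bound on $R$.

Similarly, Theorem 4.1 says that the influence of $S$ is nonzero, but not that it is large. The lower bounds use the algebraic form of $\tanh$, and we do not claim them for arbitrary sigmoidal functions.

## 6 Conclusions and Future Work

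In $L^p(\mathbb R^n)$, crisp and fuzzy inverted neurons respond very differently to depth. A second hidden layer reduces the cost of a crisp box from $2^n$ neurons to three. With fuzzy rules, $L$ hidden layers reduce the width only to $2^{n^{1/L}+O(\log n)}$, however many $\tanh$ factors are available.

It remains open to close the factor $2n$ for $L\ge2$, to make the bounded-domain statement quantitative, and to treat other processing functions, such as $\arctan$ or softplus.

---

# Supplementary Materials

## A Lower Bounds

We first show that a unit which is not an affine function of another unit cannot be cancelled. We then show that a few inputs suffice to keep some unit in this position.

### A.1 Non-cancellation

We use the following case of Theorem 3 of Ax (1971), applied to the fraction field of the real-analytic functions on $\mathbb R^n$ with the partial derivatives as derivations.

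**Proposition 1 (Ax).** *Let $y_1,\dots,y_r$ be real-analytic on $\mathbb R^n$, and suppose that no nontrivial rational linear combination of them is constant. Then*

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})
\ge r+\operatorname{rank}\big(\partial y_j/\partial x_i\big).
$$

Let $\mathcal E$ be the smallest real algebra of functions on $\mathbb R^n$ that contains the constants and the coordinates and is closed under $u\mapsto\tanh u$. Its members are analytic, and it contains every unit of every smooth network.

**Lemma 2.** *If $v_1,\dots,v_m\in\mathcal E$ are distinct and vanish at $0$, then $e^{v_1},\dots,e^{v_m}$ are linearly independent over $\mathbb R$.*

*Proof.* Fix expressions for the $v_j$, and let $u_1,\dots,u_s$ be all the arguments of $\tanh$ occurring in them, at any depth. Each $v_j$ and each $u_k$ is a polynomial in the coordinates and $\tanh u_1,\dots,\tanh u_s$.

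Let $\Lambda$ be the additive group generated by the coordinates, the $v_j$, and the functions $u_k-u_k(0)$. It is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $y_1,\dots,y_r$. These functions vanish at $0$, so they satisfy the hypothesis of Proposition 1. Their Jacobian has rank $n$, because $\Lambda$ contains the coordinates.

Set $K=\mathbb R(x_1,\dots,x_n,e^{y_1},\dots,e^{y_r})$. Each $\tanh u_k$ is a rational function of $e^{u_k-u_k(0)}\in K$. Hence $\Lambda\subset K$, and Proposition 1 gives $\operatorname{trdeg}_{\mathbb R}K\ge r+n$. The $r+n$ generators of $K$ are therefore algebraically independent. The $e^{v_j}$ are distinct Laurent monomials in $e^{y_1},\dots,e^{y_r}$, so they are linearly independent. ∎

We say that $z_1$ is *isolated* among $z_1,\dots,z_m$ if $z_1$ is nonconstant and $z_1-cz_j$ is nonconstant for all $j\ge2$ and $c\in\mathbb R$.

**Lemma 3.** *Let $z_1,\dots,z_m\in\mathcal E$ and $g_1,\dots,g_m\in\mathcal A$. If $z_1$ is isolated and $g_1$ is nonconstant, then $\sum_jg_j(z_j)$ is nonconstant.*

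*Proof.* After translating the $g_j$, we may assume $z_j(0)=0$. Suppose that the sum equals a constant $c$. Write $g_j=P_j/R_j$, where $P_j$ and $R_j$ are finite linear combinations of real exponentials and $R_j>0$. Then

$$
E(t):=\Big(\sum_jg_j(t_j)-c\Big)\prod_jR_j(t_j)=\sum_{a\in\mathbb R^m}\gamma_ae^{a\cdot t}
$$

is a finite sum, and $E(z_1,\dots,z_m)\equiv0$.

Let $V$ be the real span of the $z_j$. By Lemma 2, for each $v\in V$ the coefficients $\gamma_a$ with $\sum_ja_jz_j=v$ add up to zero. Hence $E(\xi(z_1),\dots,\xi(z_m))=0$ for every linear functional $\xi$ on $V$. That is,

$$
\sum_jg_j(\xi(z_j))=c\qquad\text{for all }\xi\in V^*.\tag{3}
$$

Since $z_1$ is isolated, there are $\xi_1,\dots,\xi_m\in V^*$ with $\xi_j(z_1)=1$ for all $j$ and $\xi_j(z_j)=0$ for $j\ge2$. Differentiate (3) once in each of these $m$ directions. Only the first term survives, and we obtain $g_1^{(m)}\equiv0$. Thus $g_1$ is a bounded polynomial, hence a constant. This is a contradiction. ∎

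### A.2 Isolating a unit

The *row* of a unit $z_{\ell,j}$ with $\ell\ge1$ is the vector of its incoming edge functions modulo constants:

$$
r_j=(g_{\ell ji}\bmod\mathbb R)_i .
$$

Its entries lie in the vector space $\mathcal A/\mathbb R$. A smooth network is *reduced* if its linear forms at level $0$ are nonzero and pairwise non-proportional, and the same holds for its rows at each level $1,\dots,L$.

Every nonconstant smooth network can be reduced without changing its output or increasing any width. We treat the levels in increasing order.

- A unit with zero form or zero row is constant. We delete it and add its contributions to the constants at the next level.
- If two units have proportional forms or rows, then $z_j=az_k+b$. We delete $z_j$, and for each of its outgoing edge functions $g$ we add $g(at+b)$ to the corresponding edge leaving $z_k$.

Since the output is nonconstant, no level becomes empty and the output row is nonzero. For an IAN, level $0$ is unchanged.

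Let $S$ be a set of level-$0$ units. An *$S$-freezing* replaces some level-$0$ units outside $S$ by constants in $[-\infty,\infty]$. At $\pm\infty$, edge functions take their limiting values. We write $\tilde z$ for the resulting units. At levels $\ell\ge1$ they belong to $\mathcal E$. If $S\subset S'$, every $S'$-freezing is an $S$-freezing.

Let $A$ be a nonempty set of units at level $\ell$. A *certificate* for $A$ is a pair $(j^*,S)$, with $j^*\in A$, such that under every $S$-freezing

$$
\sum_{j\in A}g_j(\tilde z_{\ell,j})\ \text{ is nonconstant whenever all }g_j\in\mathcal A\text{ and }g_{j^*}\text{ is nonconstant.}
$$

**Lemma 4.** *In a reduced network, every nonempty set $A$ of units at level $\ell\le L$ has a certificate $(j^*,S)$ with*

$$
|S|\le D_\ell:=\prod_{s=1}^{\ell}\big(1+\lfloor\log_2N_s\rfloor\big).
$$

*Proof.* We use induction on $\ell$. For $\ell=0$, choose any $j^*\in A$ and take $S=\{j^*\}$. Frozen terms are constant, and the remaining forms are nonzero and pairwise non-proportional. Lemma 3 applies.

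Let $\ell\ge1$, and drop the index $\ell$ from the units. By Lemma 3, it suffices to make some $\tilde z_{j^*}$ isolated among the $\tilde z_j$, $j\in A$, under every $S$-freezing. We use the following direct consequence of the definitions.

> (∗) Let $(i,T)$ be a certificate for a set $B$ at level $\ell-1$. If $\sum_jc_jr_j$ vanishes outside $B$ and is nonzero at $i$, then $\sum_jc_j\tilde z_j$ is nonconstant under every $T$-freezing.

All certificates at level $\ell-1$ below come from the induction hypothesis.

*Normalization.* Let $B_0$ be the set of positions at which some row of $A$ is nonzero, and take a certificate $(i_0,S_0)$ for $B_0$. Choose a nonzero entry $q$ occurring at position $i_0$ in a row of $A$. Let $A_0$ consist of the $j\in A$ for which $r_j(i_0)$ is a nonzero multiple of $q$.

Multiplying units by nonzero scalars does not affect isolation. We may therefore assume that $r_j(i_0)=q$ for all $j\in A_0$. These rows are distinct, because the network is reduced.

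Take any $j^*\in A_0$, $j\in A$ and $c\in\mathbb R$. The row $r_{j^*}-cr_j$ vanishes outside $B_0$. It is nonzero at $i_0$ unless $j\in A_0$ and $c=1$. By (∗), once $S\supset S_0$, it only remains to keep the differences $\tilde z_{j^*}-\tilde z_j$ nonconstant for $j\in A_0\setminus\{j^*\}$.

*Halving.* Suppose that $A_{t-1}$ has been defined and has at least two elements. Let $B_t$ be the set of positions at which its rows are not all equal. This set is nonempty, so it has a certificate $(i_t,S_t)$. Partition $A_{t-1}$ according to the entry at $i_t$. There are at least two parts, and we let $A_t$ be a smallest one.

After $\tau\le\lfloor\log_2|A_0|\rfloor$ steps we reach a singleton $A_\tau=\{j^*\}$. Put $S=S_0\cup\dots\cup S_\tau$. Then

$$
|S|\le\big(1+\lfloor\log_2|A_0|\rfloor\big)D_{\ell-1}\le D_\ell.\tag{4}
$$

Every $j\in A_0\setminus\{j^*\}$ lies in $A_{t-1}\setminus A_t$ for some $t$. Both $j$ and $j^*$ belong to $A_{t-1}$, so $r_{j^*}-r_j$ vanishes outside $B_t$. They lie in different parts, so it is nonzero at $i_t$. By (∗), $\tilde z_{j^*}-\tilde z_j$ is nonconstant under every $S$-freezing. ∎

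### A.3 Proofs of the lower bounds

**Proof of Theorems 4.1 and 5.1.** Theorem 5.1 is clear for constants, so let $\psi$ be nonconstant. Reduce the network, and apply Lemma 4 at level $L$ to the set of units whose output edge function is nonconstant. We obtain a set $S$, with $|S|\le D$, such that the output is nonconstant under every $S$-freezing. For an IAN, this gives Theorem 4.1.

Suppose now that $|S|<n$. Choose $v\ne0$ on which all the forms in $S$ vanish. For every $x$, the limit

$$
\tilde\psi(x)=\lim_{t\to\infty}\psi(x+tv)
$$

exists. It is the output obtained by freezing each form with $z_{0,i}(v)\ne0$ at $+\infty$ or $-\infty$, according to the sign of $z_{0,i}(v)$. This is an $S$-freezing, so $\tilde\psi$ is continuous and nonconstant. In particular, $\psi$ does not tend to zero at infinity.

Choose a bounded cube $C$ on which $\tilde\psi$ has no zero. By Fatou's lemma,

$$
\liminf_{t\to\infty}\int_{C+tv}|\psi|^p\ge\int_C|\tilde\psi|^p>0 .
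$$

Hence $\psi\notin L^p(\mathbb R^n)$. Finally, when $D<n$ and $f\in L^p(\mathbb R^n)$, either $\psi\equiv0$ or $\|f-\psi\|_p=\infty$. ∎

**Proof of Proposition 5.5.** Fix $x$ and put $\phi(t)=\psi(x+te_1)$. Along this line, each $\tanh$ factor on an edge leaving level $0$ is either constant or of the form $\pm(1-\gamma e^{-\kappa t})/(1+\gamma e^{-\kappa t})$ with $\gamma,\kappa>0$. Hence $\phi(t)=F(e^{-\kappa_1t},\dots,e^{-\kappa_rt})$, with $F$ analytic near $0$.

Expand $F$ and collect equal exponents. For large $t$ this gives an absolutely convergent series $\phi(t)=\sum_s\gamma_se^{-\rho_st}$, where the $\rho_s\ge0$ are distinct and only finitely many lie below any bound. If all the $\gamma_s$ vanish, then $\phi\equiv0$ by analyticity. Otherwise $\phi(t)\sim\gamma e^{-\rho t}$ for some $\gamma\ne0$, and

$$
\int_{\mathbb R}|\phi(t)|^pe^{\|x+te_1\|^2}dt=\infty .
$$

By Fubini's theorem, a network in $L^p(\mathbb R^n,\mu)$ vanishes on almost every such line. By continuity it vanishes everywhere. ∎

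## B Constructions

Let $g\in\mathcal A$ satisfy $g^{(k)}(0)\ne0$, and let $\delta>0$. For $k$ pairs of real numbers $(u_i^-,u_i^+)$, the fundamental theorem of calculus gives

$$
\begin{aligned}
\Gamma&:=\frac12\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;g\Big(\delta\sum_iu_i^{s_i}\Big)\\
&=\frac{\delta^k}{2}\int_{u_1^-}^{u_1^+}\!\cdots\!\int_{u_k^-}^{u_k^+}g^{(k)}\Big(\delta\sum_it_i\Big)\,dt_k\cdots dt_1 .
\end{aligned}\tag{5}
$$

Here $u_i^{s_i}$ means $u_i^+$ or $u_i^-$, according to the sign of $s_i$. Two properties follow.

1. Since $g^{(k)}$ is bounded, $|\Gamma|\le C\prod_i|u_i^+-u_i^-|$, where $C$ depends only on $g$, $k$ and $\delta$.
2. For fixed pairs with $u_i^+\ne u_i^-$ for all $i$, we have $\Gamma\ne0$ once $\delta$ is small enough.

**Proof of Theorem 5.2.** Build a tree whose leaves, at level $0$, are the coordinates. To form level $\ell$, split the nodes of level $\ell-1$ into as few groups of size at most $k_\ell$ as possible. Level $\ell$ then has $\lceil n/(k_1\cdots k_\ell)\rceil$ nodes, and level $L$ is a single root.

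For $\lambda\ge1$, assign to leaf $i$ the pair

$$
u_i^+=\sigma(\lambda(x_i-a_i)),\qquad u_i^-=\sigma(\lambda(x_i-b_i)).
$$

At an internal node $\nu$ with $k$ children, choose $c$ with $\tanh^{(k)}(c)\ne0$ and put $g(t)=\tanh(c+t)$. Let $F_\nu$ be (5) applied to the children's pairs, with parameter $\delta_\nu$. Assign to $\nu$ the pair $u_\nu^\pm=\pm F_\nu$.

By property 2, we can choose the $\delta_\nu$ from the leaves upward so that every $F_\nu$ is nonzero when all leaf pairs equal $(u^-,u^+)=(0,1)$. Let $\kappa\ne0$ be the resulting value at the root. These choices do not depend on $\lambda$. Define $\psi_\lambda=F_{\rm root}/\kappa$.

*Realization.* Give each internal node one neuron for each sign vector $s$. This neuron computes $\sum_iu_i^{s_i}$ plus a known constant, which is absorbed into the thresholds of its outgoing edges.

At level $1$, this takes one sigmoid for each coordinate in the group. At higher levels, use $\pm\frac12\tanh t=\sigma(\pm2t)-\frac12$. It shows that, for a child $\nu$, each of $\pm F_\nu$ is a constant plus a sum with one sigmoid for each neuron of $\nu$. Unused edges have $w=0$ and contribute constants.

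The output is a linear combination of sigmoids of the root's neurons. It needs no bias, since $\sum_ss_1\cdots s_k=0$. Thus $\psi_\lambda$ is a sigmoid IAN with widths (2).

All nonconstant edges leaving a given hidden neuron apply the same function, up to a scalar factor and an additive constant. Hence $\psi_\lambda$ is also a standard network whose first hidden layer computes the $2n$ functions $u_i^\pm$. Logistic and $\tanh$ activations are interchangeable by affine changes.

*Convergence.* Property 1 and induction give

$$
|\psi_\lambda(x)|\le C'\prod_{i=1}^n|u_i^+-u_i^-|
\le C'\prod_{i=1}^ne^{-\lambda\operatorname{dist}(x_i,[a_i,b_i])},
$$

with $C'$ independent of $\lambda$. So, as $\lambda\to\infty$, we have $\psi_\lambda\to0$ outside $Q$. In the interior of $Q$ all leaf pairs tend to $(0,1)$, so $\psi_\lambda\to1$. The bound for $\lambda=1$ belongs to $L^p(\mathbb R^n)$, and dominated convergence completes the proof. ∎

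**Proof of Corollary 5.3.** An error below $1$ forces $D\ge n$, by Theorem 5.1. Hence $(1+\lfloor\log_2W\rfloor)^L\ge n$, which gives $W\ge2^{k-1}$. For the upper bound, take every $k_\ell=k$ in Theorem 5.2. ∎

**Proof of Corollary 4.2.** The inequality makes $\psi$ nonconstant and forces it to vanish on every face $x_i=0$ of the cube. By analyticity, $\psi$ vanishes on every hyperplane $x_i=0$. The set $S$ of Theorem 4.1 must therefore contain all $n$ features.

For the converse, use the same tree with leaf pairs $u_i^\pm=\sigma(\pm\lambda x_i)$, so that $u_i^+-u_i^-=\tanh(\lambda x_i/2)$. At a node with $k$ children, choose $\delta_\nu$ so that $g^{(k)}$ has no zero on $[0,k\delta_\nu]$.

Let $\lambda\to0$. Uniformly on the cube, the integration variables in (5) tend to $1/2$ at level $1$ and to $0$ at higher levels. Each $F_\nu$ therefore equals $(\gamma_\nu+o(1))\prod_i(u_i^+-u_i^-)$, where the product is over its children and $\gamma_\nu\ne0$. It follows that

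$$
F_{\rm root}=(\gamma+o(1))\,\lambda^nx_1\cdots x_n,\qquad\gamma\ne0,
$$

with $o(1)$ uniform on the cube. Divide by $\gamma\lambda^n$ and take $\lambda$ small. ∎

## C Two-Layer Networks

We prove Theorem 5.4 separately for the three processing functions. Throughout, $n\ge2$ and $N$ is the number of hidden neurons.

### C.1 Heaviside IAN

The upper bound is the construction of Siciliano et al. Expanding $\prod_i\big(H(x_i-a_i)-H(x_i-b_i)\big)$ gives $2^n$ signed indicators of orthants, and each takes one neuron.

For the lower bound, let $\psi$ be a nonzero element of $L^p(\mathbb R^n)$. It is constant on the open cells of a finite grid, and it must vanish on the unbounded cells. So, as a distribution, it has compact support.

Almost everywhere, the contribution of neuron $j$ is a multilinear polynomial in the bits $H(x_i-b_{ij})$. Its distributional derivative $\partial_1\cdots\partial_n$ is a multiple of one Dirac mass. Thus $\omega=\partial_1\cdots\partial_n\psi$ is a combination of at most $N$ Dirac masses.

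The Fourier transform of $\omega$ is a nonzero constant times $\xi_1\cdots\xi_n\hat\psi(\xi)$. Hence $\omega\ne0$, and the projection of $\omega$ along each coordinate axis is zero. Every axis-parallel line through an atom therefore contains another atom.

A nonempty finite set with this property has at least $2^n$ points. Indeed, its last coordinate takes at least two values, and each nonempty slice has the same property in dimension $n-1$. So $N\ge2^n$. ∎

### C.2 Sigmoid IAN

The upper bound is Theorem 5.2 with $L=1$ and $k_1=n$.

For the lower bound, let $0\ne\psi\in L^p(\mathbb R^n)$. Reduce the network, and let $A$ be the set of hidden units with a nonconstant output edge. Their rows are among the original rows. Each entry is therefore $0$ or $\pm\frac12\tanh(w(t-b))$ modulo constants, with $w>0$. A nonzero entry has total increment $\pm1$, so two nonzero entries are proportional only if they agree up to sign.

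*Case 1: at some coordinate, two rows of $A$ have nonzero, non-proportional entries.* At level $0$, any member of a set can serve in its certificate. In the proof of Lemma 4 we may thus take this coordinate as $i_0$ and choose $q$ so that $|A_0|\le N/2$. By (4), $|S|\le\log_2N$. The proof of Theorem 5.1 shows that $|S|\ge n$. Hence $N\ge2^n$.

*Case 2: at each coordinate $i$, all entries lie in $\{0,\pm q_i\}$*, where $q_i(t)=\frac12\tanh(w_i(t-b_i))$ and $w_i>0$. Then $\psi(x)=\Psi(q_1(x_1),\dots,q_n(x_n))$, with

$$
\Psi(t)=c+\sum_{s\in\Sigma}g_s(s\cdot t).
$$

Here $\Sigma\subset\{0,\pm1\}^n\setminus\{0\}$ contains at most one vector of each pair $\pm s$, and $1\le|\Sigma|\le N$. Every $g_s\in\mathcal A$ is nonconstant.

Since $\psi$ is Lipschitz and belongs to $L^p$, it tends to zero at infinity. Thus $\Psi$ vanishes on the faces of $[-\frac12,\frac12]^n$, and by analyticity on the hyperplanes $t_i=\pm\frac12$.

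Fix $s\in\Sigma$ and an index $i$ such that $s$ has a nonzero entry outside position $i$. Consider the members of $\Sigma$ that agree with $\pm s$ outside position $i$. After changing signs, they agree with $s$ there. Call their functions $g_-,g_0,g_+$ according to their $i$-th entry, and use the zero function for an absent member.

On each hyperplane $t_i=\pm\frac12$, these terms combine into one function of the linear form $\sum_{k\ne i}s_kt_k$. This form is isolated from the arguments of all other terms. By Lemma 3, both

$$
g_+(u+\tfrac12)+g_0(u)+g_-(u-\tfrac12)
\quad\text{and}\quad
g_+(u-\tfrac12)+g_0(u)+g_-(u+\tfrac12)
$$

are constant in $u$.

Subtracting, we find that $h=g_+-g_-$ has constant increments $h(u+1)-h(u)$. Since $h$ has a finite limit at $+\infty$, it is constant. If $g_+$ were constant, all three functions would be constant, contrary to $s\in\Sigma$. So $g_+$ and $g_-$ are nonconstant. If $g_0$ were constant, then $g_+(u+\frac12)+g_+(u-\frac12)$ would be constant. This would make $g_+$ periodic, and hence constant. All three members are therefore present.

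We have shown that $\Sigma\cup(-\Sigma)$ is closed under changing one entry, provided that some other entry is nonzero. These moves are reversible, and for $n\ge2$ they lead from every nonzero vector to $(1,\dots,1)$. Hence

$$
N\ge|\Sigma|=\frac{3^n-1}{2}\ge2^n .
$$

This completes the second case. ∎

### C.3 $\tanh$-prod IAN

Theorem 5.1 gives $1+\lfloor\log_2N\rfloor\ge n$. So $N\ge2^{n-1}$, for any number of factors.

For the upper bound, put

$$
\beta_i=\tfrac12\big(1+\tanh(\lambda(x_i-a_i))\tanh(\lambda(b_i-x_i))\big).
$$

Both $\beta_i$ and $1-\beta_i$ are processing functions with $M=2$. Hence one neuron computes $\sum_is_i\beta_i$, up to a constant, for any signs $s_i$. Moreover,

$$
0\le\beta_i\le2e^{-2\lambda\operatorname{dist}(x_i,[a_i,b_i])},
$$

and $\beta_i\to1$ on $(a_i,b_i)$ as $\lambda\to\infty$.

Take $g=\tanh$ for odd $n$ and $g=\tanh^2$ for even $n$. Then $g(-t)=(-1)^ng(t)$. Also $g^{(n)}(0)\ne0$, because all odd Taylor coefficients of $\tanh$ are nonzero and $\tanh^2=1-\tanh'$.

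Use (5) with $k=n$ and $u_i^\pm=\pm\beta_i$. The terms for $s$ and $-s$ coincide, so

$$
\Gamma=\sum_{s:\,s_1=1}s_1\cdots s_n\;g\Big(\delta\sum_is_i\beta_i\Big).
$$

The coefficients sum to zero because $n\ge2$, so we may replace $g$ by $1+g$. Thus $\Gamma$ is a $\tanh$-prod IAN with $2^{n-1}$ hidden neurons and $M\le2$.

By property 2, choose $\delta$ so that the value $\kappa$ of this expression at $\beta_1=\dots=\beta_n=1$ is nonzero. Property 1 and dominated convergence give $\Gamma/\kappa\to\mathbf 1_Q$ in $L^p(\mathbb R^n)$ as $\lambda\to\infty$. ∎
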